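# Can One Tell Whether Labels Will Help? Sharp Limits for Open-World Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Shi and Li express the effect of labels on open-world clustering through the unlabeled representation, up to a remainder of order $1/G$, where $G$ is a spectral gap. They note that using their theory requires the adjacency matrix on all $N$ augmented views. We determine how far the remainder can be lowered without that matrix. Given every ingredient of their formula and $n$ sampled images, with $N^{1-1/p}\ll n\ll N^{1-1/(p+1)}$, the minimax error is of order $G^{-(p+1)}$. If the connection to the labeled data must also be learned from samples, it is of order $G^{-(p+1/2)}$ for the first-order effect, and of order $1/G$ at a fixed label weight, whatever $p$ is. Our first-order bounds match up to constants independent of $p$ and $G>1$. For gaps near one, $N^{1-\varepsilon}$ samples cannot distinguish a constant gain from a constant loss.

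## 1 Introduction

An open-world learner has labels for a few classes and must also cluster classes that it has never seen labeled. Sun, Shi and Li [1] model this by adding label edges to an augmentation graph, whose leading eigenvectors form the representation (SORL). Their main result [1, Theorem 4.2] predicts the resulting change in clustering quality. It uses the unlabeled representation, the true classes, and a vector $\mathfrak l$ recording each view's connection to the labeled data. Its remainder is $O(1/G+\delta^2)$, where $\delta$ is the label weight.

**Motivation.** The remainder can decide whether labels help or hurt. It can be computed from the full adjacency matrix, but [1] lists the need for that matrix as a limitation. One actually has a trained encoder and a sample of images, far fewer than the $N$ possible views. *How accurately can any method predict the effect of labels from these?*

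**Theoretical significance.** We prove matching upper and lower bounds. For $N^{1-1/p}\ll n\ll N^{1-1/(p+1)}$ and large $G$, the best possible error has the following order.

| Quantity to predict | $\mathfrak l$ given | $\mathfrak l$ only sampled |
|---|---|---|
| First-order effect of labels | $G^{-(p+1)}$ | $G^{-(p+1/2)}$ |
| Effect at a small fixed label weight | $G^{-(p+1)}$ | $G^{-1}$ |

With no samples, the first-order formula of [1] is optimal among all functions of its ingredients. The last entry shows that, at a fixed weight and with $\mathfrak l$ unknown, the order $1/G$ survives $N^{1-\varepsilon}$ samples. This holds even if the whole unlabeled graph is revealed.

**Practical significance.** A number of samples independent of $N$ lowers the first-order error to $G^{-3/2}$, with no access to the adjacency matrix or to $\mathfrak l$. Any better order needs $\Omega(\sqrt N)$ samples.

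## 2 Problem Setup

**Data setup.** Natural images $\bar x$ follow a distribution $\mathcal P$. Labeled images follow a distribution $\mathcal P_l$ supported on the known class. The augmentation $\mathcal T(\cdot|\bar x)$ is a distribution on a set $\mathcal X$ of $N$ views, and $\Pi$ is the true partition of $\mathcal X$ into classes. As in the analysis of [1], there is one known class, and all views are equally likely under $\mathcal P$ and $\mathcal T$.

**Learning target.** A *predictor* estimates how much the labels improve the clustering. It receives $\mathcal T$, $\Pi$, the exact unlabeled representation, and $n$ independent images from each of $\mathcal P$ and $\mathcal P_l$. In the *given* model it also receives $\mathfrak l(x)=\mathbb E_{\mathcal P_l}\mathcal T(x|\bar x)$. In the *sampled* model it does not. Computation is unrestricted.

**Theoretical analysis goal.** For an integer $p\ge1$, *regime $p$* means that $N\to\infty$ with $N^{1-1/p}\ll n\ll N^{1-1/(p+1)}$ and all other parameters fixed. *Regime $0$* means $n=0$. We seek the minimax error in each regime, for all sufficiently large $N$.

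## 3 A Spectral Approach for Predicting the Effect of Labels

### 3.1 A Graph-Theoretic Formulation

For functions on $\mathcal X$, put $\langle f,g\rangle=\frac1N\sum_xf(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. Let $f\otimes g$ be the matrix $fg^\top/N$. Define
$$A_{xx'}=N\,\mathbb E_{\mathcal P}[\mathcal T(x|\bar x)\mathcal T(x'|\bar x)],\qquad h=N\mathfrak l .$$
The matrix $A$ is doubly stochastic and positive semidefinite. It has eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_j$. The unlabeled representation consists of $(\lambda_j,\phi_j)_{j\le k}$. Let $P$ project onto these $k$ functions, and put $Q=I-P$ and $A_k=AP$.

At label weight $t$, which is $\eta_l/\eta_u=\delta/N$ in the notation of [1], set
$$D=I+t\operatorname{diag}(h),\qquad \tilde A(t)=D^{-1/2}(A+t\,h\otimes h)D^{-1/2}.$$
The SORL features have Gram matrix $K(t)=D^{-1/2}\tilde A_k(t)D^{-1/2}$, where $\tilde A_k$ keeps the top $k$ eigencomponents. Let $H$ project onto class-constant functions and $J$ onto constants. The K-means measure of [1] and its improvement are
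$$\mathcal M(t)=\frac{\mathcal M_{\rm intra}(t)}{\mathcal M_{\rm inter}(t)}=\frac{\operatorname{Tr}((I-H)K(t))}{\operatorname{Tr}((H-J)K(t))},\qquad \Delta(t)=\mathcal M(0)-\mathcal M(t).$$

Fix $B\ge9$. For $G>1$, call an instance *$G$-regular* if $\lambda_k\ge G\lambda_{k+1}$, $\mathcal P_l\le B\mathcal P$, and
$$k,\quad 1/\lambda_k,\quad 1/\mathcal M_{\rm inter}(0),\quad \max_{j\le k}\|\phi_j\|_\infty\quad\text{are all at most }B.$$
Let $\mathcal R_{\rm given}[\cdot]$ and $\mathcal R_{\rm sampled}[\cdot]$ be the minimax expected absolute errors over $G$-regular instances with at most $N$ views. Positive constants $c,C$ depend only on $B$.

### 3.2 The Exact First-Order Effect

As in [1], put $\eta_1=1/\mathcal M_{\rm inter}(0)$ and $\Upsilon=\mathcal M(0)(H-J)-(I-H)$. For $j\le k$, define
$$\psi_j=\langle h,\phi_j\rangle-\lambda_j\phi_j,\qquad R_j=(I-A/\lambda_j)^{-1}\ \text{ on the range of }Q.$$

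**Lemma 3.1.** On every regular instance,
$$\frac{\Delta'(0)}{\eta_1}=\sum_{i,j\le k}\langle\phi_i,\Upsilon\phi_j\rangle\Big(\langle h,\phi_i\rangle\langle h,\phi_j\rangle-(\lambda_i+\lambda_j)\langle h,\phi_i\phi_j\rangle\Big)+2\sum_{j\le k}\langle Q\Upsilon\phi_j,R_jQ(h\psi_j)\rangle. \tag{1}$$

This rearranges the calculation in the appendix of [1]. Appendix A gives a proof that allows repeated eigenvalues.

**Interpretation.** Replacing each $R_j$ by the identity gives the formula of [1]. The omitted terms contain the powers $A^q$, which describe paths of $q$ images with overlapping augmentations. In a sparse graph, such paths first appear in a sample when $n$ is about $N^{1-1/q}$.

## 4 Theoretical Analysis

### 4.1 An Illustrative Example

**Data design.** An image is a uniformly random pair $(i,\bar a)$ of a background $i$ and a class $\bar a\in\{\pm1\}$. Class $+1$ is known. The labeled images favor backgrounds according to weights $g_i\in[0,2]$ of mean one, so $\mathcal P_l(i,+1)=2g_i\mathcal P(i,+1)$.

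**Augmentation graph.** Each background $i$ has one view $x_i$. There are also two sets $\mathcal X_\pm$ of object views, each $\lceil G\rceil$ times as large as the set of backgrounds. Put $\theta=1/(2\lceil G\rceil+1)$. An augmentation of $(i,\bar a)$ is $x_i$ with probability $\theta$, and is otherwise uniform on $\mathcal X_{\bar a}$. The classes of views are $\mathcal X_-$ and its complement, and $k=2$.

**Proposition 4.1.** This instance is $G$-regular. As $G\to\infty$, uniformly in $g$ and $t\in[0,1]$,
$$\mathcal M(t)=\theta\,\mathbb E_i(1+tg_i)^{-2}+O(\theta^2).$$

**Insights.** To first order in $t$, the leading term uses only the mean of $g$. At any fixed $t>0$ it depends on every moment of $g$. Learning the $d$-th moment requires seeing the same background $d$ times. This produces the last entry of our table.

### 4.2 Main Theory

Define
$$\Gamma=\frac G{G-1},\qquad \rho=\big(\sqrt G-\sqrt{G-1}\big)^2\in\Big[\frac1{4G},\frac1G\Big].$$

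> **Theorem 4.2 (Main result).** For every $G>1$, in every regime $p\ge1$,
> $$\tfrac1{400}\Gamma\rho^{p+1}\le\mathcal R_{\rm given}[\Delta'(0)]\le C\,\Gamma\rho^{p+1},$$
> $$\tfrac1{400}\Gamma\rho^{p+1/2}\le\mathcal R_{\rm sampled}[\Delta'(0)]\le C\,\Gamma\rho^{p+1/2}.$$
> The first line also holds in regime $0$, where the formula of [1] attains the upper bound. Even if $|\Delta'(0)|$ is promised to exceed the stated lower bound, no predictor finds its sign with worst-case success probability above $1/2+o(1)$.

*Proof (sketch).* For the upper bounds, approximate $R_j$ by a Chebyshev polynomial and estimate its terms from sampled paths. The half power arises because $\|Qh\|=O(G^{-1/2})$. For the lower bounds, hide many short cycles in the graph. Along each cycle, the true class is correlated with the labels' influence only at a distance that sampled paths do not span. The full proof is in Appendix C.

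> **Theorem 4.3 (Fixed label weight).** There are $t_0\in(0,1]$ and $G_0$, depending only on $B$, such that for $0<t\le t_0$ and $G\ge G_0$, in every regime $p\ge1$,
> $$c\,t\,(8G)^{-(p+1)}\le\mathcal R_{\rm given}[\Delta(t)]\le t\,(C/G)^{p+1},$$
> $$\frac{c\,(t/9)^{p+1}}G-\frac C{G^2}\le\mathcal R_{\rm sampled}[\Delta(t)]\le\frac CG .$$
> The first lower bound holds even if $\mathfrak l$ is class-constant and lies in the span of the representation. The second holds even if $\mathcal P$ and $A$ are known.

**Corollary 4.4 (Help or harm).** There is an absolute constant $c_0>0$ with the following property. For every $\varepsilon>0$ there are $G>1$, $t>0$ and two families of $G$-regular instances, with $\Delta(t)\ge c_0$ on one and $\Delta(t)\le-c_0$ on the other. With $n\le N^{1-\varepsilon}$, no predictor in the given model distinguishes them with worst-case success probability above $1/2+o(1)$.

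**Implications.** The conditions on $\mathfrak l$ in Theorem 4.3 are those of the class-wise criterion [1, Theorem 4.3]. They therefore do not make prediction easier in the given model. Corollary 4.4 shows that, once the large gap is dropped, every criterion built from the same ingredients can miss a constant effect.

## 5 Related Work

**Theory for open-world learning.** HaoChen et al. [2] introduced the augmentation graph and its spectral loss. Label edges were added for novel class discovery [3], open-world learning [1], weak supervision [4] and distribution shift [5]. Oberman [6] studies label complexity on an augmentation graph, and Saunshi et al. [7] show limits of analyses that ignore the encoder class. We know of no earlier minimax bounds for predicting the effect of label edges.

**Estimation from sublinear samples.** The closest statistical work is by Kong and Valiant [8]. They estimate the unexplained variance of a well-conditioned $N$-dimensional regression to error $\epsilon$ from about $N^{1-1/\log(1/\epsilon)}$ samples, and prove corresponding lower bounds for Gaussian designs. We follow their scheme of polynomial approximation and unbiased moment estimation. Our hard instances must be augmentation graphs, and must stay hard after their leading eigenvectors are revealed. One of our upper bounds also uses the classical one-step bias correction.

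**Lower bounds by matching counts.** Lemma C.1 adapts the subgraph-count method of Klusowski and Wu [9] to colored edge samples, using the inversion formula for homomorphism counts [10]. Matching moments to hide a distribution is standard [11]. Jin et al. [12] mix short cycles with a complete graph to obtain lower bounds for spectrum estimation. A locally invisible sign twist goes back to Cai, Fürer and Immerman [13].

## 6 Conclusion

We determined how far the $1/G$ remainder of [1] can be improved from a trained encoder and sublinearly many samples. Two limitations remain:

- Like the formula of [1], our estimators use the true partition and the exact unlabeled representation. Granting these only strengthens the lower bounds.
- The bounds are worst-case statements about the population optimum of SORL. Structure in real images or encoders may make prediction easier.

# Appendix

## A Technical Details of the Spectral Approach

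Regularity gives $0\le h\le B$. For a function $f$ on views, let $\bar f(\bar x)$ be its mean under $\mathcal T(\cdot|\bar x)$. Then $\langle f,Af\rangle=\mathbb E_{\mathcal P}\bar f^2$ and $\langle h,f\rangle=\mathbb E_{\mathcal P_l}\bar f$. Hence $\langle h,f\rangle^2\le B\langle f,Af\rangle$, and taking $f=Qh$ gives
$$\|Qh\|^2\le B/G. \tag{2}$$

We have $4G=(1+\rho)^2/\rho$ and $\Gamma=(1+\rho)^2/(1-\rho)^2$. Summing two geometric series shows that every unitary $S$ satisfies
$$\Big(I-\frac{2I+S+S^{-1}}{4G}\Big)^{-1}=\frac{1+\rho}{1-\rho}\sum_{j\in\mathbb Z}\rho^{|j|}S^j. \tag{3}$$
Take $S$ to be a unit complex number and keep the terms with $|j|\le q$. This gives a polynomial $r_q$ of degree $q$ with
$$\big|(1-y)^{-1}-r_q(y)\big|\le2\Gamma\rho^{q+1}\qquad(0\le y\le1/G). \tag{4}$$

**Lemma A.1.** For $0\le t\le c/\Gamma$, we have $\mathcal M_{\rm inter}(t)\ge1/(2B)$ and $|\Delta(t)-t\Delta'(0)|\le C\Gamma^2t^2$.

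*Proof.* Consider the circle with diameter $[(\lambda_k+\lambda_{k+1})/2,\,2]$. Each point $z$ on it is at distance at least $\max\{1/(2B\Gamma),|\operatorname{Im}z|\}$ from the spectrum of $A$. Thus $\oint\|(z-A)^{-1}\|^2|dz|\le C\Gamma$.

For complex $|t|\le c/\Gamma$ we have $\|\tilde A(t)-A\|\le C|t|$. Therefore
$$\tilde A_k(t)=\frac1{2\pi i}\oint z\,(z-\tilde A(t))^{-1}dz \tag{5}$$
is analytic, has rank at most $k$, and is within $C\Gamma|t|$ of $A_k$ by the resolvent identity. Both traces defining $\mathcal M$ move by at most $C\Gamma|t|$. For small $c$, the denominator has modulus at least $1/(2B)$, so $\mathcal M$ is analytic and bounded on the disc. Cauchy's estimate on the half-size disc finishes the proof. ∎

**Proof of Lemma 3.1.** The quotient rule gives $\Delta'(0)=\eta_1\operatorname{Tr}(\Upsilon K')$, with derivatives taken at zero. With $D_h=\operatorname{diag}(h)$,
$$K'=\tilde A_k'-\tfrac12(D_hA_k+A_kD_h),\qquad \tilde A'=h\otimes h-\tfrac12(D_hA+AD_h).$$
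Differentiating (5) and taking residues gives $P\tilde A_k'P=P\tilde A'P$, $Q\tilde A_k'Q=0$ and $Q\tilde A_k'\phi_j=R_jQ\tilde A'\phi_j$. The block $PK'P$ yields the first sum in (1). The two off-diagonal blocks yield the second, because
$$QK'\phi_j=R_jQ\Big(h\langle h,\phi_j\rangle-\tfrac12(\lambda_j+A)(h\phi_j)-\tfrac12(\lambda_j-A)(h\phi_j)\Big)=R_jQ(h\psi_j).\qquad∎$$

Call a complex matrix *tame* if its absolute row and column sums are $O(1)$, and *flat* if its entries are $O(1/N)$. Products of boundedly many tame matrices are tame, and are flat if one factor is flat. The matrices $A,H,\Upsilon,D_h$ are tame, and $J,P,A_k$ are flat.

A *chain of length $q$* is a trace $\operatorname{Tr}(U_1M_1\cdots U_qM_q)$. Here each $U_i$ is $A$ or $D_h$, the $M_i$ are known tame matrices, and some $M_i$ is flat.

**Lemma A.2.** For fixed $p$, a chain of length at most $p$ can be estimated with mean squared error $O(1/n+N^{p-1}/n^p)$. This tends to zero in regime $p$.

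*Proof.* Two augmentations of an unlabeled image form a pair with law $A/N$. One augmentation of a labeled image, written twice, has law $D_h/N$. Use disjoint batches of $n'=\lfloor n/p\rfloor$ pairs, and replace $U_i$ by $N$ times the empirical law of batch $i$. Call this matrix $U_i+E_i$. The $E_i$ are independent and centered, and every fixed array $Y$ satisfies
$$\mathbb E\Big|\sum_{x,y}E_i(x,y)Y(x,y)\Big|^2\le\frac N{n'}\sum_{x,y}U_i(x,y)|Y(x,y)|^2.$$

The estimation error is a sum of fewer than $2^p$ terms $\operatorname{Tr}(E_{i_1}Y_1\cdots E_{i_s}Y_s)$, with $1\le s\le p$, all $Y_j$ tame and one flat. Apply the inequality $s$ times. The second moment of such a term is at most
$$(N/n')^s\operatorname{Tr}(U_{i_1}Y_1^\circ\cdots U_{i_s}Y_s^\circ),\qquad Y^\circ(x,y)=|Y(x,y)|^2.$$
One factor has entries $O(N^{-2})$ and the others are tame, so the trace is $O(1/N)$. Finally, $N^{s-1}/n^s$ is largest at $s=1$ or $s=p$. ∎

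## B Technical Details for the Illustrative Example

**Proof of Proposition 4.1.** Let $f_\pm$ be the mean of $f$ on $\mathcal X_\pm$. Then
$$Af=(1-\theta)f_\pm+\theta\,\mathbb E_if(x_i)\ \text{ on }\mathcal X_\pm,\qquad Af(x_i)=(1-\theta)\frac{f_++f_-}2+\theta f(x_i).$$
The two leading eigenfunctions are $1$ and $(1_{\mathcal X_+}-1_{\mathcal X_-})/\sqrt{1-\theta}$, with eigenvalues $1$ and $1-\theta$. All other eigenvalues are $\theta$ or $0$. Also $\mathcal M_{\rm inter}(0)\ge(1-\theta)/2$ and $\mathcal P_l\le4\mathcal P$. This proves regularity.

The function $h$ equals $2$ on $\mathcal X_+$, $0$ on $\mathcal X_-$, and $g_i$ at $x_i$. Consider the eigenproblem $(A+t\,h\otimes h)f=\nu Df$. The indicator of $\mathcal X_-$ has Rayleigh quotient $1-\theta$, and this set holds at most half of the total degree. Centering the indicator shows that the second eigenvalue satisfies $\nu\ge1-2\theta$. The third is $O(\theta)$, by (2) and the Courant–Fischer theorem.

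Scale the second eigenfunction so that $\|f\|_\infty=1$. It is constant on each of $\mathcal X_\pm$, and $\langle h,f\rangle=f_++O(\theta)$. The equation at $x_i$ gives
$$f(x_i)-f_+=\frac{f_--f_+}{2(1+tg_i)}+O(\theta).$$
Since $f$ changes sign, this forces $|f_+-f_-|\ge1-O(\theta)$. The constant eigenfunction contributes to neither trace, so
$$\mathcal M(t)=\frac{\|(I-H)f\|^2}{\|(H-J)f\|^2}=\frac{\theta\,\mathbb E_i(f(x_i)-f_+)^2+O(\theta^2)}{(f_+-f_-)^2/4+O(\theta)}.$$
Substituting the previous display proves the claim. ∎

## C Technical Details for Main Theory

### C.1 Upper Bounds in Theorem 4.2

Put $\alpha_j=Q\Upsilon\phi_j$. This is a known bounded function in the range of $Q$, where $A/\lambda_j$ has spectrum in $[0,1/G]$.

*Given model.* Replace the last inner product in (1) by $\langle\alpha_j,r_p(A/\lambda_j)(h\psi_j)\rangle$. By (4), the total bias is at most $C\Gamma\rho^{p+1}$. The unknown quantities have the form $\langle f,A^qf'\rangle=\operatorname{Tr}(A^q(f'\otimes f))$, with $q\le p$ and known bounded $f,f'$. Lemma A.2 estimates them with vanishing error. In regime $0$, the formula of [1] suffices, since $\|R_j-I\|\le1/(G-1)\le4\Gamma\rho$.

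*Sampled model.* Use instead
$$\langle\alpha_j,r_p(A/\lambda_j)(\psi_jPh)\rangle+\langle\alpha_j,r_{p-1}(A/\lambda_j)(\psi_jQh)\rangle.$$
By (2) and (4), the bias is at most $C\Gamma(\rho^{p+1}+\rho^pG^{-1/2})\le C\Gamma\rho^{p+1/2}$.

Substitute $Qh=h-Ph$ and $Ph=\sum_{i\le k}\langle h,\phi_i\rangle\phi_i$. The approximation to (1) becomes a polynomial, of size independent of $N$, in the quantities
$$\langle f,A^qf'\rangle\quad(q\le p),\qquad\langle f,A^qD_hf'\rangle\quad(q\le p-1),$$
with known bounded $f,f'$. These are bounded chains of length at most $p$. Estimate them by Lemma A.2, clip the estimates to their bounded ranges, and substitute. The added error vanishes. ∎

### C.2 Upper Bounds in Theorem 4.3

By Lemma A.1 and clipping, it suffices to estimate $\operatorname{Tr}(XK(t))$ for $X\in\{I-H,\,H-J\}$. Split $\tilde A(t)=Y_0+Y_1$, where
$$Y_0=D^{-1/2}(A_k+t\,h\otimes h)D^{-1/2},\qquad Y_1=D^{-1/2}(A-A_k)D^{-1/2}.$$
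Then $Y_0$ is flat and has rank at most $k+1$. Moreover $\|Y_0-A_k\|\le Ct$ and $\|Y_1\|\le1/G$. Since $A_k(A-A_k)=0$, we also have $\|Y_0Y_1\|\le Ct/G$.

For small $t_0$ and large $G_0$, the circle with diameter $[1/(2B),2]$ can be used in (5), and it stays at distance at least $1/(4B)$ from the spectrum of $Y_0$. With $R_0=(z-Y_0)^{-1}$,
$$\tilde A_k(t)=\sum_{q\ge0}W_q,\qquad W_q=\frac1{2\pi i}\oint zR_0(Y_1R_0)^q\,dz.$$
Write $R_0=z^{-1}I+F$, where
$$F=z^{-1}Y_0R_0=z^{-1}R_0Y_0=z^{-2}(Y_0+Y_0R_0Y_0).$$
The last expression shows that $F$ is flat, because the rows of $Y_0$ have Euclidean length $O(N^{-1/2})$.

Expand $W_q$ accordingly. The term without $F$ integrates to zero. For $q\ge1$, every other term has rank at most $k+1$ and contains $FY_1$ or $Y_1F$. Hence $W_q$ has trace norm at most $t(C/G)^q$.

*Given model.* Discard the terms with $q>p$, at cost $t(C/G)^{p+1}$. The rest of $\operatorname{Tr}(XK(t))$ is a contour integral of boundedly many chains of length at most $p$, with bounds uniform in $z$. Integrate the estimates from Lemma A.2.

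*Sampled model.* Discard the terms with $q\ge1$, at cost $C/G$. What remains is a known functional $\Phi(h)=\operatorname{Tr}(XD^{-1/2}W_0D^{-1/2})$. The same contour defines it on all of $[0,B]^{\mathcal X}$.

Differentiate $\Phi$ in a direction $e$, using $zF=Y_0R_0$, $h\otimes h=D_hJD_h$ and $\partial R_0=R_0(\partial Y_0)R_0$. Each derivative inserts one factor $\operatorname{diag}(e)$. All other factors are tame, and a flat factor $A_k$ or $J$ remains. So the first derivative is $\langle\zeta_h,e\rangle$ with $\|\zeta_h\|_\infty\le C$. The integrand of the second is a bounded sum of terms
$$\operatorname{Tr}(\operatorname{diag}(e)M\operatorname{diag}(e)M'),\qquad M\text{ tame},\ M'\text{ flat}.$$
Each has modulus at most $\frac CN\sum_{x,y}|e(x)M_{xy}e(y)|\le C\|e\|^2$.

Use half of the labeled sample to estimate the $k$ coefficients of $Ph$, and clip the resulting function to $[0,B]$. By (2), this gives $\hat h$ with $\mathbb E\|\hat h-h\|^2\le C/G+C/n$. By Taylor's theorem,
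$$\Phi(h)=\Phi(\hat h)+\langle\zeta_{\hat h},h-\hat h\rangle+O(\|h-\hat h\|^2).$$
The other half of the sample estimates $\langle\zeta_{\hat h},h\rangle$ with error $O(n^{-1/2})$. The total error is at most $C/G+o(1)$. ∎

### C.3 Indistinguishable Instances

A *block* is a finite colored set $\Omega$ with two probability laws on $\Omega^2$, one unlabeled and one labeled. A *pattern* is a directed multigraph with colored vertices, whose edges are marked unlabeled or labeled. Its *weight* is the sum, over color-preserving maps into $\Omega$, of the product of the probabilities of its edges.

**Lemma C.1.** Suppose that every connected pattern with fewer than $d$ edges has the same weight in two blocks $\Omega_+$ and $\Omega_-$. Take $m$ disjoint copies of $\Omega_\sigma$. Rename each by an independent uniform color-preserving bijection onto a fixed colored set of names. Draw $n$ pairs of each kind, each from a uniformly random copy. The laws of the named data for $\sigma=\pm$ have total variation distance $\tau\le(2n)^d/m^{d-1}$.

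*Proof.* One-vertex patterns show that the color counts agree, so a common set of names exists. Weights multiply over components, so they agree for all patterns with fewer than $d$ edges.

By Möbius inversion over vertex partitions, the sum over *injective* maps is a fixed linear combination of weights of quotient patterns. Quotients have the same number of edges, so the injective sums agree too.

Condition on which copy each sample comes from. The copies are then independent. Within one copy, the probability of a list of named pairs is the injective sum for the corresponding pattern on the whole name set, divided by the number of color-preserving bijections. So the conditional laws agree unless some copy receives at least $d$ samples. That event has probability at most $m\binom{2n}dm^{-d}$. ∎

We always take $d=p+1$, and $m$ as large as $N$ permits. Then $m=\Theta(N)$, so $\tau\to0$ in regime $p$. Suppose that the predictor's other inputs do not depend on $\sigma$ or the renaming, and that the target takes values $T_\pm$. Le Cam's two-point argument bounds the minimax error below by
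$$\tfrac12(1-\tau)\,|T_+-T_-|. \tag{6}$$
It also bounds the probability of identifying a uniformly random $\sigma$ by $(1+\tau)/2$.

### C.4 Lower Bounds in Theorem 4.2

**Data design.** Choose an odd $w$ with $1\le w(1-\rho)\le3$, and put $L=2(d+w)$. A *patch* is a triple $x=(\omega,\beta,i)\in\{\pm1\}^{\mathbb Z_L}\times\{\pm1\}\times\mathbb Z_L$, in one of $m$ copies of this set. The shift $S$ increases $i$ by one, and acts on functions by composition. Define the majorities
$$u(x)=\operatorname{Maj}(\omega_{i-w+1},\dots,\omega_i),\qquad g(x)=\operatorname{Maj}(\omega_{i+d},\dots,\omega_{i+d+w-1}).$$
Put $v=g$ in the given model and $v=\beta$ in the sampled model.

A view is a triple $(x,a,\xi)$ with $a\in\{\pm1\}$ and $\xi\in\{1,\dots,10\}$. Write $b=a\,v(x)$. Then $a,b,u$ are independent uniform signs. For $\sigma=\pm1$, the class of a view is
$$(y_1,y_2)=\begin{cases}(\sigma u,\,b)&\xi=1,\\(a,\,\sigma u)&\xi=2,\\(a,\,b)&\xi\ge3.\end{cases}$$

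An image is a tuple $(x,x',\bar a,\bar b)$ of two patches and a class $(\bar a,\bar b)$. The law $\mathcal P$ is uniform subject to $x'=Sx$. The law $\mathcal P_l$ conditions $\mathcal P$ on $\bar a=\bar b=1$. In the sampled model it also conditions on $g(x)=1$.

**Augmentation graph.** Put $s=1/(1+2\sqrt G)$, $\kappa=(1-s)/2\in(\frac13,\frac12)$ and $\lambda=\kappa^2=Gs^2$. An augmentation is a uniform view subject to one of four constraints:

- $a=\bar a$, with probability $\kappa$;
- $b=\bar b$, with probability $\kappa$;
- its patch is $x$, with probability $s/2$;
- its patch is $x'$, with probability $s/2$.

For a function $f$, let $f_0(x)$ be its mean over the views with patch $x$, minus its overall mean. Then
$$\bar f=\langle1,f\rangle+\kappa\bar a\langle a,f\rangle+\kappa\bar b\langle b,f\rangle+\tfrac s2\big(f_0(x)+f_0(Sx)\big).$$
In particular, all views are equally likely. Computing $\mathbb E_{\mathcal P}\bar f^2$ and $\mathbb E_{\mathcal P_l}\bar f$ gives
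$$Af=\langle1,f\rangle+\lambda\langle a,f\rangle a+\lambda\langle b,f\rangle b+\tfrac{s^2}4(2I+S+S^{-1})f_0,\qquad h=1+\kappa(a+b)+h_\perp. \tag{7}$$
Here $h_\perp=0$ in the given model and $h_\perp=\frac s2(g+S^{-1}g)$ in the sampled model.

Take $k=3$. The leading eigenfunctions are $1,a,b$, and $\lambda_4\le s^2=\lambda/G$. On mean-zero functions of the patch, $R=(I-A/\lambda)^{-1}$ is the operator in (3).

**The effect of labels.** The functions $1,y_1,y_2,y_1y_2$ form an orthonormal basis of the class-constant functions. Taking inner products gives $Ha=0.9y_1$ and $Hb=0.9y_2$. Hence $\mathcal M_{\rm inter}(0)=1.62\lambda$ and $1+\mathcal M(0)=1/0.81$. Since $\mathcal P_l\le8\mathcal P$, the instance is $G$-regular. Moreover,
$$\Upsilon1=0,\qquad\Upsilon a=y_1/0.9-a,\qquad\Upsilon b=y_2/0.9-b.$$
Thus $P\Upsilon P=0$, and the first sum in (1) vanishes.

For $\phi\in\{a,b\}$, the corresponding $\psi$ is $\kappa-\lambda\phi$. Since $ab=v$,
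$$Q(h\psi)=\kappa(h_\perp-\lambda v)-\lambda\phi h_\perp.$$
The last term contributes nothing: $A(\phi h_\perp)=0$ by (7), and $\phi\cdot\Upsilon\phi$ has mean zero on every patch. The mean of $\Upsilon\phi$ on patch $x$ is $\sigma u(x)/9$. So (1) becomes
$$\Delta'(0)=\frac{200}{729}\,\frac\sigma\kappa\,\langle u,R(h_\perp-\lambda v)\rangle. \tag{8}$$

The Fourier coefficients of majority depend only on their degree. Those of degree one equal $2^{1-w}\binom{w-1}{(w-1)/2}$, whose square is at least $1/(2w)$. By Parseval's identity, two majorities of $w$ bits that share $\ell$ bits have correlation at least $\ell/(2w)$.

Each pair $0\le j_1,j_2<w$ gives a bit shared by $u$ and $S^{-(d+j_1+j_2)}g$. Therefore (3) yields
$$\langle u,Rg\rangle\ge\frac{1+\rho}{1-\rho}\cdot\frac{\rho^d}{2w}\Big(\frac{1-\rho^w}{1-\rho}\Big)^2\ge\frac{\Gamma\rho^d}{32},$$
where we used $\rho^w\le1/e$ and $w(1-\rho)\le3$. In the same way, $\langle u,RS^{-1}g\rangle\ge\Gamma\rho^{d-1}/32$.

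Now use $\kappa>1/3$ and $s/\kappa=G^{-1/2}\ge\sqrt\rho$ in (8). The two values of $\sigma$ give opposite derivatives, with
$$|\Delta'(0)|\ge\frac{\Gamma\rho^d}{350}\ \text{ (given)},\qquad|\Delta'(0)|\ge\frac{\Gamma\rho^{d-1/2}}{350}\ \text{ (sampled)}. \tag{9}$$

**Indistinguishability.** Color each patch by $(\sigma u,v)$. After renaming, $\mathcal T$, $\Pi$ and the representation are determined by the fixed colors. So is $h$ in the given model. A sampled image consists of a pair $(x,Sx)$ and independent signs whose law does not depend on $\sigma$. It remains to check the hypothesis of Lemma C.1.

Take a connected pattern with fewer than $d$ edges. If it has nonzero weight for either $\sigma$, each of its cycles has signed length divisible by $L$, and hence zero. Its vertices therefore have heights in $\{0,\dots,d-1\}$ that increase by one along each edge. The contributing maps are indexed by $(\omega,\beta,i)$, and send vertices of height $j$ to $(\omega,\beta,i+j)$.

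The values of $u$ on these vertices use only the bits in $i+[-w+1,\,d-1]$. The values of $g$ use only those in $i+[d,\,2d+w-2]$. These intervals are disjoint modulo $L$. Negating the bits in the first interval negates all these values of $u$, and preserves those of $g$ and $\beta$. This is a weight-preserving bijection between the maps for $\sigma=+1$ and those for $\sigma=-1$.

Lemma C.1, (6) and (9) now prove the lower bounds and the claim about signs. ∎

### C.5 Lower Bounds in Theorem 4.3

**Given model.** Use the graph of Section C.4 with $w=1$ and $v=g$. Merge the images with $\bar a=1$ into one known class, and let $\mathcal P_l$ condition on that class. The classes of views are $\{a=1\}$ and $\{a=-1,\,y_2=\pm1\}$.

Now $h=1+\kappa a$ is class-constant and lies in the span of the representation. The instance is regular, since $\mathcal M_{\rm inter}(0)\ge\lambda$. The indistinguishability argument is unchanged. Before renaming, only $\Pi$ depends on $\sigma$.

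Let $0\le t\le1$ and $G\ge4$. Write $D=(1+t)(1+\epsilon a)$, where $\epsilon=t\kappa/(1+t)\in[t/6,1/4]$. The eigenproblem $(A+t\,h\otimes h)f=\nu Df$ splits over $V=\operatorname{span}\{1,a\}$ and $V^\perp$. Both eigenvalues on $V$ are at least $\lambda/3$. Testing with $b$ shows that the largest eigenvalue $\nu$ on $V^\perp$ lies in $[\lambda/(1+t),\lambda]$. These are the top three, because the Rayleigh quotient is at most $s^2\le\lambda/4$ on the range of $Q$.

The eigenfunction for $\nu$ does not depend on $\xi$. It can therefore be written $f=f_0+af_1$, with mean-zero functions $f_0,f_1$ of the patch. By (7),
$$Af_0=\nu(1+t)(f_0+\epsilon f_1),\qquad\lambda\langle v,f_1\rangle v=\nu(1+t)(f_1+\epsilon f_0).$$
Put $G'=\nu(1+t)(1-\epsilon^2)/s^2\in[2,2G]$. Let $R'$ be the operator in (3) with gap $G'$, so that $0\preceq R'\preceq2I$. After scaling, the solution is
$$f_0=-\frac\epsilon{1-\epsilon^2}R'v,\qquad f_1=v-\epsilon f_0.$$
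Thus $\langle f,Df\rangle\le9$. The contribution of $f$ to $K(t)$ is $\gamma\,f\otimes f$, with $\gamma=\nu/\langle f,Df\rangle\ge1/162$.

The class-constant functions have orthonormal basis $1$, $a$ and $\chi=\sqrt2\,1_{\{a=-1\}}y_2$. So the only term of $\mathcal M_{\rm inter}(t)$ that depends on $\sigma$ is $\gamma\langle\chi,f\rangle^2$. On $\{a=-1\}$ we have $f=-v-\frac\epsilon{1-\epsilon}R'v$, and the mean of $y_2$ over $\xi$ is $-0.9v+0.1\sigma u$. Hence
$$\sqrt2\,\langle\chi,f\rangle=0.9\Big(1+\frac\epsilon{1-\epsilon}\langle v,R'v\rangle\Big)-0.1\,\sigma\,\frac\epsilon{1-\epsilon}\langle u,R'v\rangle.$$
By (3), $\langle u,R'v\rangle\ge(4G')^{-d}\ge(8G)^{-d}$. The two values $I_\pm$ of $\mathcal M_{\rm inter}(t)$ therefore differ by at least $c\,t(8G)^{-d}$, and they coincide at $t=0$.

The total $\Sigma=\operatorname{Tr}((I-J)K(t))$ does not depend on $\sigma$, and $I_\pm\le\Sigma\le3$. Since $\mathcal M(t)=\Sigma/I_\sigma-1$, the two values of $\Delta(t)$ differ by at least $|I_+-I_-|/3$. Apply (6).

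**Sampled model.** Use the example of Section 4.1. Index the backgrounds in a block by the strings $\omega\in\{0,1\}^d$ whose number of ones $|\omega|$ is even for $\sigma=+1$ and odd for $\sigma=-1$. Put $g_\omega=2|\omega|/d$. Any $d-1$ coordinates are independent and uniform. So $g$ has mean one, and its moments of order below $d$ do not depend on $\sigma$.

Use one color, and treat a sampled background $\omega$ as the pair $(\omega,\omega)$. A connected pattern with fewer than $d$ edges then has weight equal to a fixed multiple of one of these moments. Lemma C.1 applies. Renaming leaves $\mathcal P$, $\mathcal T$, $A$ and $\Pi$ unchanged.

Let $\varphi(y)=(1+ty)^{-2}$. By the mean value theorem for finite differences, the two values of $\mathbb E\varphi(g)$ differ by
$$2^{1-d}\Big|\sum_{j=0}^d(-1)^j\binom dj\varphi(2j/d)\Big|\ge\frac2{d^d}\min_{[0,2]}|\varphi^{(d)}|\ge\frac{2\,(d+1)!\,t^d}{d^d\,3^{d+2}}\ge\frac29\Big(\frac t9\Big)^d.$$
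Proposition 4.1, the bounds $1/(5G)\le\theta\le1/G$, and (6) finish the proof. ∎

### C.6 Proof of Corollary 4.4

Choose $p\ge1/\varepsilon$, and choose $G$ so that $\rho^{p+1}=1/2$. Take the instances of Section C.4 for the given model, which are regular with $B=9$. For $n\le N^{1-\varepsilon}$, Lemma C.1 gives $\tau\to0$.

By (9), the two derivatives have opposite signs and magnitude at least $\Gamma/700$. Put $t=c_1/\Gamma$ for a small absolute constant $c_1$. By Lemma A.1, the two values of $\Delta(t)$ have opposite signs and magnitude at least $c_0=c_1/700-Cc_1^2>0$. ∎
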